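# Analysis of the Bethe Hessian at the Nishimori Temperature in Sparse Weighted Graphs using Tree Conductances

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifying nodes from noisy pairwise similarities requires a choice of how far each similarity is trusted. The Bayes-optimal choice, known as the Nishimori temperature, depends on a noise level that is rarely known. Dall'Amico, Couillet and Tremblay conjectured that it can be read off from unlabelled data, as the point where the smallest eigenvalue of the Bethe Hessian returns to zero. Their method is intended for sparse graphs, but its theoretical support requires degrees that grow faster than $\log n$.

In this work, we prove the conjecture on weighted Erdős–Rényi graphs of *constant* average degree, by reweighting the Bethe Hessian with *tree conductances*. We show that: (i) overconfident edge weights make the matrix positive definite, although it has no spectral gap; (ii) underconfident weights that carry enough signal produce a negative eigenvalue; (iii) hence the sign change estimates the Nishimori temperature consistently, down to the Kesten–Stigum threshold and without knowledge of the weight distribution; (iv) the non-backtracking eigenvalue formula from which the conjecture was derived is false in general at constant degree.

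## 1 Introduction

Many clustering problems provide only a few noisy comparisons per data point. Such data form a sparse weighted graph, in which the sign of a weight suggests whether two nodes share a class and its magnitude indicates how reliable the suggestion is (Heimlicher et al., 2012). The adjacency matrix of such a graph is dominated by a few nodes of high degree. Spectral methods therefore use the non-backtracking matrix (Bordenave et al., 2018) or its symmetric counterpart, the *Bethe Hessian* $\mathbf H_\beta$ (Saade et al., 2014; 2015).

The parameter $\beta$ is an inverse temperature, which converts an observed weight $J$ into a confidence $\tanh(\beta J)$. Exactly one value $\beta_N$ makes this confidence correct (Nishimori, 1981). Dall'Amico et al. (2021a) observed that, as $\beta$ increases, the smallest eigenvalue of $\mathbf H_\beta$ starts positive, turns negative, and returns to zero at $\beta_N$. They built an unsupervised estimator of $\beta_N$ on this observation, supported it for degrees $\omega(\log n)$, and conjectured that it remains valid at constant degree. We ask: *does the Bethe Hessian of a sparse graph change sign exactly at the true noise level?*

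There are two obstacles. First, positivity of the Bethe Hessian is usually proved by showing that a non-backtracking matrix has spectral radius below one. Near $\beta_N$ the predicted radius of its bulk already exceeds one. Second, there is no spectral gap. The graph has star components of every fixed size, and these give eigenvalues arbitrarily close to zero. An estimate with an $o(1)$ error therefore cannot establish positivity.

We address both by an exact change of variables, which replaces the edge weights by smaller ones and preserves the signs of all eigenvalues. The new weights obey a conservation law on trees, and this law singles out $\beta_N$.

**Contributions.**

**(i)** In Sections 2–3, we present the reweighting and the framework of the analysis.

**(ii)** In Section 4, we prove that overconfident weights give a positive definite Bethe Hessian.

**(iii)** In Section 5, we prove the converse for underconfident weights, and deduce the conjecture and the consistency of the estimator.

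**(iv)** In Section 6, we give an explicit counterexample to the predicted location of the inner non-backtracking eigenvalue.

Section 7 discusses related work and limitations. All proofs are in the appendix.

**Notations.** Matrices are in bold, and $\gamma_{\min}$ is the smallest eigenvalue. We write $x\sim v$ for adjacent nodes, $x\to v$ for a directed edge, and $\succeq$ for stochastic domination of laws. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

## 2 Bethe Hessian for Weighted Graphs

Consider a finite graph with edge weights $\omega_e=s_ew_e$, where $s_e\in\{\pm1\}$ and $w_e\in(0,1)$. Its Bethe Hessian has entries
$$
\mathbf H(\omega)_{vv}=1+\sum_{x\sim v}\frac{w_{xv}^2}{1-w_{xv}^2},\qquad \mathbf H(\omega)_{uv}=-\frac{\omega_{uv}}{1-w_{uv}^2}\quad(u\sim v),
$$
and zeros elsewhere.

**Conductances.** Define
$$
\varphi_e(C)=\frac{w_e^2\,C}{1+(1-w_e^2)C},\qquad (FC)_{v\to u}=\sum_{x\sim v,\ x\ne u}\varphi_{xv}(C_{x\to v}).
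$$
The function $\varphi_e$ increases in $C$ and in $w_e$, and is bounded by $w_e^2/(1-w_e^2)$. The iterates of $F$ started from $+\infty$ therefore decrease to a largest fixed point $C$, whose entries we call the *conductances*. This fixed point dominates every $\hat C\ge0$ with $F^k\hat C\ge\hat C$ for some $k\ge1$. In particular, conductances increase when edges are added or weights are raised. Put
$$
C_v=\sum_{x\sim v}\varphi_{xv}(C_{x\to v}),\qquad \kappa_v=1+C_v,\qquad b_{x\to v}=\frac{w_{xv}}{1+(1-w_{xv}^2)C_{x\to v}} .
$$

**Theorem 1 (Reweighted Bethe Hessian).** *Let $\rho_{uv}=\sqrt{b_{u\to v}b_{v\to u}}$ and $\mathbf K=\mathrm{diag}(\kappa_v)$. Then*
$$
\mathbf H(sw)=\mathbf K^{1/2}\,\mathbf H(s\rho)\,\mathbf K^{1/2},\qquad \rho_{uv}=b_{u\to v}\sqrt{\kappa_u/\kappa_v}\le w_{uv},\qquad 1\le\kappa_v\le \mathbf H(sw)_{vv}.
$$

**Comparison to earlier identities.** Theorem 1 is a form of the reparametrization given by Gaussian belief propagation (Johnson et al., 2009). Related identities appear in Anantharaman (2017) and Bordenave & Collins (2019). Our contribution is the control of the weights $\rho$, each of which depends on the entire random graph.

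## 3 Framework of the Analysis

**Random Graph Model.** Let $G$ be an Erdős–Rényi graph on $n$ nodes with edge probability $c/n$. Its edges carry i.i.d. pairs $(y_e,s_e)$ consisting of a mark and a sign. The *reliability* of an edge is $m=m(y)=\mathbb E[s\mid y]\in[0,1]$. The learner assigns it a *confidence* $w=w_\beta(y)$, and we write $\mathbf H_\beta=\mathbf H(sw_\beta)$.

Hidden labels $\sigma\in\{\pm1\}^n$ multiply the observed sign of $uv$ by $\sigma_u\sigma_v$. This conjugates $\mathbf H_\beta$ by $\mathrm{diag}(\sigma)$, so we may take $\sigma\equiv1$.

**Assumption 1 (Regular confidences).** *The parameter $\beta$ ranges over an open interval, on which $w_\beta(y)\in(0,1)$ is nondecreasing and continuously differentiable. On each compact subinterval, the envelope $Y=\sup_\beta\{(1-w_\beta^2)^{-1}+|\partial_\beta w_\beta|\}$ has finite moments of all orders.*

**Definition 1 (Nishimori model).** *The marks satisfy $y>0$ and $\mathbb Ee^{ty}<\infty$ for all $t$. For some $\beta_N\ge0$ we have $m=\tanh(\beta_Ny)$, and $w_\beta=\tanh(\beta y)$ for $\beta>0$.*

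**Remark on Definition 1.** This is the model of Dall'Amico et al. (2021a), in which $J=sy$ has a law of the form $p_0(|J|)e^{\beta_NJ}$. It includes Gaussian and $\pm J$ weights and satisfies Assumption 1.

**Analysis Framework.** Locally, $G$ resembles a Galton–Watson tree with Poisson$(c)$ offspring. On this tree, $F$ acts on laws. We let $T_\beta\nu$ be the law of a sum of Poisson$(c)$ independent terms $\varphi(Z)$, each with a fresh mark and a fresh $Z\sim\nu$.

Now take a path with independent marks $y_1,\dots,y_j$ and independent side inputs $Z_i\sim\nu$. For a terminal value $t\ge0$, set
$$
C_j=t,\qquad C_i=Z_i+\varphi_{i+1}(C_{i+1})\ \ (i<j),\qquad \Pi_j(t)=\prod_{i=1}^j\frac{w_i}{1+(1-w_i^2)C_i}.
$$
The signal and the noise carried by paths of length $j$ are measured by
$$
\Phi^{(1)}_j(\nu,\beta)=c^j\,\mathbb E\Big[\Pi_j(0)\prod_{i=1}^jm_i\Big],\qquad \Phi^{(2)}_j(\nu,\beta)=c^j\,\mathbb E\big[\Pi_j(0)^2\big].
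$$
We prove that $\mathbf H_\beta$ is positive definite when both quantities fall below one for a suitable fixed point $\nu$ of $T_\beta$.

## 4 Overconfident Weights Make the Bethe Hessian Positive Definite

**Theorem 2 (Positivity).** *Let Assumption 1 hold. Suppose that at $\beta=\beta_1$ either*

*(a) $c\,\mathbb Ew^2<1$ and $c\,\mathbb E[mw]<1$, or*

*(b) $c\,\mathbb Ew^2>1$ and $m<w$ almost surely.*

*Then $\beta_1$ has a neighbourhood $I$ such that, w.h.p., $\gamma_{\min}(\mathbf H_\beta)>0$ for all $\beta\in I$.*

**Comparison of the two cases.** For bounded weights, case (a) is essentially known from the non-backtracking bounds of Stephan & Massoulié (2022). Case (b) is our main result. Since $\varphi(C)=w\,b\,C$, the fixed point equation reads
$$
C_{v\to u}=\sum_{x\sim v,\ x\ne u}w_{xv}\,b_{x\to v}\,C_{x\to v}. \tag{1}
$$
Thus, when the conductances do not vanish, the path weights $\prod wb$ are exactly critical, whatever the degree and the law of the marks. The signal has path weights $\prod mb$ and the noise has path weights $\prod b^2$. *Both are subcritical as soon as confidence exceeds reliability.*

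## 5 The Sign Change Locates the Nishimori Temperature

**Theorem 3 (Negativity).** *Let Assumption 1 hold. Suppose that at $\beta=\beta_1$ we have $m>w$ almost surely and $c\,\mathbb E[mw]>1$. Then there are $\delta>0$ and a neighbourhood $I$ of $\beta_1$ such that, w.h.p., $\gamma_{\min}(\mathbf H_\beta)\le-\delta$ for all $\beta\in I$.*

In the Nishimori model, define $\beta_F$ and $\beta_{SG}$ by
$$
c\,\mathbb E[m\tanh(\beta_Fy)]=1,\qquad c\,\mathbb E\tanh^2(\beta_{SG}\,y)=1,
$$
with the value $\infty$ if there is no solution. The Kesten–Stigum condition is $c\,\mathbb Em^2>1$.

**Corollary 1 (Sign of the smallest eigenvalue).** *In the Nishimori model the following hold w.h.p., simultaneously for all $\beta$ in any fixed compact subset of the stated range.*

1. *If $c\,\mathbb Em^2>1$, then $\beta_F<\beta_{SG}<\beta_N$. Moreover, $\gamma_{\min}(\mathbf H_\beta)$ is positive on $(0,\beta_F)$, negative on $(\beta_F,\beta_N)$, and positive on $(\beta_N,\infty)$.*
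2. *If $c\,\mathbb Em^2\le1$, then $\gamma_{\min}(\mathbf H_\beta)$ is positive on $(0,\infty)\setminus\{\beta_{SG}\}$.*

**Corollary 2 (Consistent estimation of $\beta_N$).** *Suppose $c\,\mathbb Em^2>1$, and let $\hat\beta_{SG}$ solve $\frac2n\sum_e\tanh^2(\beta J_e)=1$. Then*
$$
\hat\beta_N=\inf\{\beta\ge\hat\beta_{SG}:\ \gamma_{\min}(\mathbf H_\beta)\ge0\}
$$
*converges in probability to $\beta_N$. So does the largest zero of $\gamma_{\min}(\mathbf H_\beta)$ in $(0,\beta_{\max}]$, for every fixed $\beta_{\max}>\beta_N$.*

The estimator $\hat\beta_N$ uses only the observed weights. By the second part of Corollary 1, the Kesten–Stigum condition cannot be weakened for this method.

## 6 Two Moments Do Not Locate the Inner Eigenvalue

The weighted non-backtracking matrix is indexed by directed edges. Its entry from $u\to v$ to $v\to x$ is $\omega_{vx}$ when $x\ne u$, and all other entries vanish. Watanabe & Fukumizu (2009) proved that
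$$
\det(\mathbf I-\mathbf B(\omega))=\det\mathbf H(\omega)\prod_e(1-\omega_e^2). \tag{2}
$$
Dall'Amico et al. (2021a) derive their conjecture from a more general prediction: when $c(\mathbb E\omega)^2>\mathbb E\omega^2$, the matrix $\mathbf B(\omega)$ has a real eigenvalue near $\mathbb E\omega^2/\mathbb E\omega$. This ratio equals one at $\beta_N$. The general prediction fails at constant degree.

**Theorem 4 (Counterexample to the moment formula).** *Let $c=272/9$. Let $\omega=1/10$ with probability $25/34$, and $\omega=\pm1/2$ with probability $9/68$ each. Then $c\,\mathbb E\omega=c\,\mathbb E\omega^2=20/9$. However, for some $\delta>0$, w.h.p. $\mathbf B(\omega)$ has no real eigenvalue in $[1-\delta,1+\delta]$.*

In this example confidence matches reliability on average, in the sense that $\mathbb E[mw]=\mathbb Ew^2$. At $\beta_N$ they match *for every value of the mark*, and this is the property that (1) uses.

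## 7 Discussion

**Related Work.** The Hessian of the Bethe free energy was studied in connection with belief propagation by Mooij & Kappen (2005) and Watanabe & Fukumizu (2009), and used for clustering by Saade et al. (2014; 2015). Dall'Amico et al. (2021b) tune it by an inner non-backtracking eigenvalue in unweighted block models. Coste & Zhu (2021) prove that this eigenvalue exists at degree $\omega(\log n)$, and Dall'Amico et al. (2021a) treat weighted graphs in the same regime.

At constant degree, Mohanty et al. (2024), Stephan & Zhu (2025), Dong & McKenzie (2026a) and Hopkins et al. (2026) bound the number of negative eigenvalues by counting non-backtracking outliers. That argument reaches the edge of the bulk, which corresponds to $\beta_{SG}$, whereas $\beta_N$ lies beyond it. Dong & McKenzie (2026b) construct approximate eigenvectors from tree Green functions, and McKenzie (2026) studies the Bethe Hessian through universal covers.

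Our conductance recursion is that of the electrical network of Evans et al. (2000). The change of measure on trees follows Lyons et al. (1995), and the walk counting follows Bordenave et al. (2018) and Mohanty et al. (2020).

**Conclusion.** Above the Kesten–Stigum threshold, the sign of the smallest eigenvalue reveals the noise level of a sparse weighted graph without any labels. The reason is a conservation law for conductances, which holds at every degree.

**Possible extensions.** *(i) Eigenvectors.* We do not analyze the classification accuracy of the eigenvector at $\hat\beta_N$. *(ii) Rates and range.* We give no convergence rate and do not control values of $\beta$ that grow with $n$. Below the threshold, the sign at the single point $\beta_{SG}$ is left open. *(iii) Graph Models.* Identity (1) holds on every graph, which suggests an extension to heterogeneous degrees.

## Appendix A: Derivations and Proofs

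We use three standard properties of $G$. The first is local convergence (van der Hofstad, 2024), and the other two are first moment bounds.

**(F1)** The average over nodes of a bounded measurable function of the marked and signed radius-$r$ ball converges in probability to its expectation on the Poisson tree. The average squared size of these balls is bounded w.h.p.

**(F2)** For every $a>0$ there is $\delta>0$ such that, w.h.p., every nonempty set of $k\le\delta n$ nodes spans fewer than $(1+a)k$ edges.

**(F3)** There is $a_0>0$ such that, with $L=\lfloor a_0\log n\rfloor$, w.h.p. every connected subgraph with at most $3L$ edges has at most one cycle.

We also use the Mecke formula. The expectation of a sum over the depth-$j$ nodes of the Poisson tree equals $c^j$ times the expectation for a path of $j$ edges with an independent Poisson tree attached at each node.

### A.1 Theorem 1: Reweighted Bethe Hessian

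Fix an edge $uv$. Put $a=C_{u\to v}$, $a'=C_{v\to u}$, $d=1-w^2$ and $Q=1+a+a'+daa'$. Then
$$
\kappa_v=1+a'+\varphi(a)=\frac{Q}{1+da},\qquad \kappa_u=\frac Q{1+da'} .
$$
Hence $b_{u\to v}=w\kappa_v/Q$ and $\rho=w\sqrt{\kappa_u\kappa_v}/Q$. Since $(1+da)(1+da')-w^2=dQ$, we have $1-\rho^2=d\kappa_u\kappa_v/Q$. Therefore
$$
\sqrt{\kappa_u\kappa_v}\,\frac{\rho}{1-\rho^2}=\frac wd,\qquad \kappa_v\frac{\rho^2}{1-\rho^2}=\frac{w^2}{d}-\varphi(a).
$$
The first identity matches the off-diagonal entries. Summing the second over $u\sim v$ and adding $\kappa_v$ matches the diagonal entries. The inequalities follow from $b\le w$ and $0\le\varphi\le w^2/d$. $\square$

### A.2 Path Weights on the Tree

**Lemma 1.** *$\Pi_j(t)$ is nonincreasing in $t$ and in each $Z_i$, and $\Pi_j(t)\ge\Pi_j(0)/(1+t)$.*

*Proof.* Each $C_i$ is nondecreasing in these variables, which gives monotonicity. Put $D_i=\prod_{k>i}(1+(1-w_k^2)C_k)$ and $S_i=(1+C_i)D_i$. Then $\Pi_j(t)=\prod_iw_i/D_0$, and
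$$
(D_j,S_j)=(1,1+t),\qquad D_{i-1}=w_i^2D_i+(1-w_i^2)S_i,\qquad S_{i-1}=S_i+Z_{i-1}D_{i-1}.
$$
This recursion is linear with nonnegative coefficients, and $(1,1+t)\le(1+t)(1,1)$. $\square$

A *stationary solution* assigns to each node $x$ of the Poisson tree $\mathcal T$ a value $C_x$, equal to the sum of $\varphi(C)$ over its children. We require that the subtrees $\mathcal T_x$ at each depth, with their values, are i.i.d. copies of the whole and independent of the marked tree above them. Every fixed point $\nu$ of $T_\beta$ gives a stationary solution by Kolmogorov extension. The largest solution on $\mathcal T$ is also stationary. By Assumption 1, the value $C_o$ at the root has all moments.

Suppose $\bar\nu=\mathbb EC_o>0$. For a node $x$ of depth $j$, index the quantities along the path from $o$ to $x$ by $1,\dots,j$, with $b_i=w_i/(1+(1-w_i^2)C_i)$. Define
$$
\hat{\mathbb E}_jf=\frac1{\bar\nu}\,\mathbb E\sum_{|x|=j}C_x\prod_{i=1}^j(w_ib_i)\;f(\mathcal T,x).
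$$
By (1), the weights in the sum add up to $C_o$. So this defines a probability measure $\hat{\mathbb P}_j$, under which $\mathcal T$ has density $C_o/\bar\nu$.

**Lemma 2.** *Let $\nu\neq\delta_0$ be the law of a stationary solution. There is $K_0$ such that, for all $1\le i\le j$ and $f\ge0$,*
$$
\hat{\mathbb E}_jf(y_i,\mathcal T_i)\le K_0\,\mathbb E[C_o\,f(y,\mathcal T)], \tag{3}
$$
*where $y$ is independent of $\mathcal T$. Moreover, $\Phi_j^{(2)}(\nu,\beta)\to0$ as $j\to\infty$. If $m<w$ almost surely, then also $\Phi_j^{(1)}(\nu,\beta)\to0$.*

*Proof.* Let $\alpha_j=c^j\mathbb E[\Pi_j(0)\prod w_i]$, with $\alpha_0=1$. The Mecke formula and Lemma 1 give
$$
\bar\nu=c^j\,\mathbb E\Big[Z_j\Pi_j(Z_j)\prod w_i\Big]\ge\alpha_j\,\mathbb E\frac Z{1+Z},
$$
so $\alpha_j$ is bounded. On the left of (3), sum out the levels below $i$ using (1). Then apply the Mecke formula, together with $w_ib_i\le1$ and $b_1\cdots b_{i-1}\le\Pi_{i-1}(0)$. This gives (3) with the bounded constant $c\alpha_{i-1}/\bar\nu$.

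The same two tools give
$$
\Phi_j^{(1)}\,\mathbb E\frac{Z}{1+Z}\le\bar\nu\,\hat{\mathbb E}_j\prod_i\frac{m_i}{w_i},\qquad 
\Phi_j^{(2)}\,\mathbb E\frac{Z}{(1+Z)^2}\le\bar\nu\,\hat{\mathbb E}_j\prod_i\frac{b_i}{w_i}.
$$
We have $b_i/w_i<1$ whenever $C_i>0$. Hence, by (3), for each $\eta>0$ there is $r<1$ with $\hat{\mathbb P}_j(b_i/w_i>r)\le\eta$ for all $i\le j$. By Markov's inequality, with probability at least $1-2\eta$, at least half of the factors are at most $r$. The expected product is thus at most $2\eta+r^{j/2}$. If $m<w$, the same argument applies to $m_i/w_i$. $\square$

### A.3 Conductances on the Finite Graph

Local convergence bounds conductances only from above. We need a lower bound that survives the deletion of a few nodes.

Call a finitely supported law $\mu$ on $[0,\infty)$ *available at $\beta$* if the following holds w.h.p. For every set $S$ of at most $\sqrt n$ nodes, the graph $G-S$ contains disjoint node sets $U_t$, one for each positive atom $t$ of $\mu$, such that $|U_t|=\lfloor\mu(t)n\rfloor$ and $C_x^{G-S}\ge t$ for all $x\in U_t$. Availability persists when $\beta$ increases, and $\delta_0$ is always available.

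**Lemma 3.** *Suppose $c\,\mathbb Ew_{\beta_1}^2>1$. Then $T_{\beta_1}$ has a fixed point $\nu\ne\delta_0$ such that every weak neighbourhood of $\nu$ contains a law available at some $\beta'<\beta_1$.*

*Proof.* Fix $\beta_0<\beta_1$ with $\lambda=c\,\mathbb Ew_{\beta_0}^2>1$. Weights are taken at $\beta_0$ unless stated otherwise.

**Step 1: a robust event on the tree.** Let $p=(\lambda-1)/(8\lambda)$. Open the nodes of depth $k$ independently with probability $p$, and let $X_k$ be the sum of $\prod w^2$ over the paths to open nodes. Then $\mathbb EX_k=p\lambda^k$ and $\mathbb EX_k^2\le p^2\lambda^{2k}+\lambda\mathbb EX_{k-1}^2$. Hence
$$
\mathbb EX_k^2\le p^2\lambda^{2k}\frac{\lambda}{\lambda-1}+p\lambda^k .
$$
By the Paley–Zygmund inequality, $\mathbb P(X_{2R}\ge\frac12p\lambda^{2R})\ge2p-o(1)$ as $R\to\infty$. Let $X^{(z)}$ be the part of $X_{2R}$ that comes from descendants of a node $z$ of depth $R$. Then
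$$
\mathbb E\sum_z(X^{(z)})^2\le\lambda^R\,\mathbb EX_R^2=o(\lambda^{4R}).
$$
So we can fix $R$ with $\mathbb P(X_{2R}-\max_zX^{(z)}>1)>p$.

Give the open nodes of depth $2R$ the value $\varepsilon$, and the other nodes of that depth the value $0$. Say that the open set *supports* the root if the recursion gives the root a value of at least $\varepsilon$, and still does so after the descendants of any one depth-$R$ node are closed. As $\varepsilon\to0$, these root values divided by $\varepsilon$ tend to $X_{2R}$ and $X_{2R}-X^{(z)}$. We can therefore fix $\varepsilon>0$ such that the root is supported with probability at least $p$.

Let $\mathcal A_0$ be the sure event. Let $\mathcal A_{k+1}$ be the event that the root is supported by the depth-$2R$ nodes whose subtrees satisfy $\mathcal A_k$. By induction, these events decrease and have probability at least $p$. In particular, $\mathbb P(\mathcal A_k\setminus\mathcal A_{k+1})\to0$.

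**Step 2: the fixed point.** The law $\nu_0=p\delta_\varepsilon+(1-p)\delta_0$ satisfies $T_{\beta_0}^{2R}\nu_0\succeq\nu_0$. Let $\nu_1$ be the least stochastic upper bound of the laws $T_{\beta_0}^i\nu_0$ for $0\le i<2R$. Then $T_{\beta_1}\nu_1\succeq T_{\beta_0}\nu_1\succeq\nu_1$. The laws $T_{\beta_1}^h\nu_1$ increase with $h$, and they are tight because $\varphi\le w^2/(1-w^2)$. Their limit $\nu$ is a nonzero fixed point.

**Step 3: a small exceptional set.** Say that a directed edge $v\to u$ of $G$ satisfies $\mathcal A_k$ if its tree does. This is the tree of non-backtracking walks from $v$ whose first step avoids $u$. Call a node $v$ *bad* if one of the following holds:

- $v\in S$;
- $v$ lies on a cycle of length at most $8R$;
- some edge $v\to u$ satisfies $\mathcal A_k$ but not $\mathcal A_{k+1}$.

By (F1), w.h.p. there are at most $\eta_kn$ bad nodes for every $S$, where $0<\eta_k\to0$.

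Let $D$ start as the set of bad nodes. A *link* is a path or cycle of length at most $8R$ whose ends lie in $D$ and whose interior is nonempty and outside $D$. While a link exists, add its interior to $D$. Each step adds at least one more edge than it adds nodes. After $\lceil2\eta_kn\rceil$ steps, $D$ would have at most $20R\eta_kn$ nodes, and at least $\eta_kn$ more edges than nodes. For large $k$ this contradicts (F2). So the process stops, with $|D|\le20R\eta_kn$ and no links.

**Step 4: a subsolution.** Put $\hat C_{v\to u}=\varepsilon$ if $v\to u$ satisfies $\mathcal A_k$ and $\mathrm{dist}(v,D)>2R$. Put $\hat C_{v\to u}=0$ otherwise. We claim that $F^{2R}\hat C\ge\hat C$ on $G-S$.

Suppose $\hat C_{v\to u}=\varepsilon$. Then $v\to u$ satisfies $\mathcal A_{k+1}$, and the ball of radius $2R$ around $v$ avoids $D\supseteq S$. Consider the non-backtracking walks of length $2R$ from $v$ that end within distance $2R$ of $D$. By the definition of support, it suffices to show that they all share their first $R$ steps.

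Take two such walks, ending at $x$ and $x'$. Let $U$ be their union with shortest paths from $x$ and $x'$ to $D$. It has at most $8R$ edges. Short cycles lie in $D$ and there are no links, so $U$ is a tree that meets $D$ in a single leaf $z$.

Suppose the two walks split at a node $v'$ with $d_U(v,v')<R$. Then $v'$ lies on the path from $z$ to one of the endpoints, say $x$. This gives
$$
2R\ge d_U(z,x)=d_U(z,v')+d_U(v',x)>d_U(z,v')+d_U(v',v)\ge d_U(z,v)>2R,
$$
a contradiction. The claim follows. Hence the conductances of $G-S$ at any $\beta'\ge\beta_0$ dominate $\max_{0\le i<2R}F^i\hat C$.

**Step 5: approximation.** Fix $h\ge1$ and $\beta'\in(\beta_0,\beta_1)$. Applying the recursion at $\beta'$ to this bound $h$ times gives a lower bound for $C_x^{G-S}$. If $\mathrm{dist}(x,D)>h+4R$, this lower bound equals the local function of $G$ obtained by replacing $\hat C$ with $\varepsilon\mathbf 1_{\mathcal A_k}$. On the Poisson tree, the law of that function dominates $\nu'=T_{\beta'}^h\nu_1$, for every $k$.

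By (F1) and Cauchy–Schwarz, the fraction of nodes within distance $h+4R$ of $D$ is $O(\sqrt{\eta_k})$. Taking $k$ large shows that a finitely supported law $\mu$ is available at $\beta'$ whenever $\mu[t,\infty)<\nu'[t,\infty)$ at each of its positive atoms. The sets $U_t$ are chosen greedily, starting from the largest atom. Such laws approximate $\nu'$ weakly. Finally, $\nu'$ approximates $\nu$ when $h$ is large and $\beta'$ is then taken close to $\beta_1$. $\square$

### A.4 Theorem 2: Positivity

**Proposition 1.** *Let $\nu$ be $\delta_0$ or the law from Lemma 3. Suppose that $\Phi_j^{(1)}(\nu,\beta_1)<1$ and $\Phi_j^{(2)}(\nu,\beta_1)<1$ for some $j$. Then $\beta_1$ has a neighbourhood on which, w.h.p., all the matrices $\mathbf H_\beta$ are positive definite.*

Case (a) of Theorem 2 follows with $\nu=\delta_0$ and $j=1$. Case (b) follows from Lemmas 2 and 3.

*Proof.* **Step 1: constants.** The maps $T$, $\Phi_j^{(1)}$ and $\Phi_j^{(2)}$ are jointly continuous in the law and in $\beta$. We can thus choose $\theta\in(0,1)$, an interval $I=[\beta',\beta'']$ with $\beta_1$ in its interior, and a law $\mu$ available at $\beta'$, such that for all large $n$
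$$
\Phi_j^{(1)}(\zeta_n,\beta)\le\theta^j,\qquad \Phi_j^{(2)}(\zeta_n,\beta)\le\theta^j\qquad(\beta\in I). \tag{4}
$$
Here $\zeta_n$ is the law of
$$
Z_v=\sum_t\ \sum_{x\in U_t,\ x\sim v}\varphi_{xv}(t), \tag{5}
$$
with weights at $\beta'$, for fixed disjoint sets $U_t$ of sizes $\lfloor\mu(t)n\rfloor$ and a node $v$ outside them. It converges weakly to $T_{\beta'}\mu$.

**Step 2: a good event.** Fix $\bar w<1$, and call an edge *light* if $w_{\beta''}\le\bar w$. Let $\mathcal G$ be the event that all of the following hold:

- the availability property of $\mu$, and the property in (F3);
- on $I$, all diagonal entries of $\mathbf H_\beta$ are at most $n^{1/10}$, and $\|\partial_\beta\mathbf H_\beta\|\le\sqrt n$;
- every non-backtracking walk of length $L$ has at least $L/4$ light steps.

For the derivative bound we use absolute row sums, so that $\mathcal G$ does not depend on the signs. The second property holds w.h.p. by Assumption 1.

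For the third property, let $\pi$ be the probability that an edge is not light. The expected number of cycles of length $k$ with fewer than $k/2$ light edges is at most $(2c\sqrt\pi)^k$. For paths it is at most $n(2c\sqrt\pi)^k$. Given $\eta>0$, take $\bar w$ close to one. Then, with probability at least $1-\eta-o(1)$, there is no such cycle and no such path of length at least $L/4$.

Under (F3), a non-backtracking walk of length $L$ consists of at most two paths and some full turns around one cycle. It therefore has at least $L/2-2\cdot L/8$ light steps. Thus $\mathbb P(\mathcal G)\ge1-\eta-o(1)$.

**Step 3: expansion in walks.** Fix $\beta\in I$. For directed edges $e,f$, let $\mathbf W_\ell(e,f)$ be the sum of $\prod s\rho$ over the non-backtracking walks of $\ell$ edges that start with $e$ and end with $f$. We show that there is $\vartheta<1$ such that, for every fixed $K$ and all large $n$,
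$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf W_\ell\|_F^2\big]\le n^2\vartheta^\ell\qquad(1\le\ell\le K\log n,\ \beta\in I). \tag{6}
$$

The squared norm is a sum over pairs of walks with the same first edge and the same last edge. Let $\Gamma$ be the union of such a pair, $|\Gamma|$ its number of edges, and $g$ its number of independent cycles. Let $k_e$ be the total number of traversals of $e$. The weights $\rho$ do not depend on the signs. Averaging over the signs therefore bounds the term of this pair by
$$
\prod_{k_e=1}m_e\rho_e\ \prod_{k_e\ge2}\rho_e^2\ \prod_{k_e>2}\rho_e^{k_e-2}. \tag{7}
$$
On $\mathcal G$, the two walks together have at least $(\ell-L)/2$ light steps. Since $\rho\le w$, the last product in (7) is at most $\bar w^{((\ell-L)/2-2|\Gamma|)_+}$.

Cut $\Gamma$ at the start node, at the end node, and at all nodes of degree at least three. Only the start and end can be leaves, so counting degrees shows that there are at most $3g+1$ segments. The multiplicity $k_e$ is constant on each segment. On a segment $v_0,\dots,v_h$, Theorem 1 gives, on $\mathcal G$,
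$$
\prod_i\rho_{v_{i-1}v_i}=\sqrt{\kappa_{v_h}/\kappa_{v_0}}\,\prod_ib_{v_i\to v_{i-1}}\le n^{1/20}\prod_ib_{v_i\to v_{i-1}} .
$$

**Step 4: independence.** Let $S$ be the node set of $\Gamma$. Condition on $\Gamma\subseteq G$ and on the marked graph $G-S$. If $G-S$ does not contain the sets $U_t$, then $\mathcal G$ fails. Otherwise, choose these sets as a function of $G-S$. The variables $Z_v$ in (5), for $v\in S$, are then i.i.d. with law $\zeta_n$ and independent of the marks on $\Gamma$.

By monotonicity, $C^G_{x\to v}\ge C_x^{G-S}$ for $x\notin S$ and $v\in S$. So each interior node of a segment satisfies
$$
C_{v_i\to v_{i-1}}\ge Z_{v_i}+\varphi_{v_iv_{i+1}}(C_{v_{i+1}\to v_i}).
$$
Divide each segment into blocks of $j$ edges and a remainder of fewer than $j$ edges. On a block, the product of the $b$'s is at most $\Pi_j(0)$, computed from the marks and the $Z$'s of that block. These bounds are independent across blocks. On a remainder, bound the product by one.

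By (4), the conditional expectation of $\mathbf 1_{\mathcal G}$ times (7) is at most
$$
(K_1n^{1/10})^{3g+1}\,(\theta/c)^{|\Gamma|}\,\bar w^{((\ell-L)/2-2|\Gamma|)_+}\le(K_1n^{1/10})^{3g+1}\,c^{-|\Gamma|}\,\vartheta^{\ell-L}.
$$
Here $K_1=\max(1,c/\theta)^j$, and $\vartheta<1$ is any number with $\vartheta^2\ge\max(\sqrt\theta,\bar w)$. We take $\vartheta$ close enough to one that $\vartheta^{-L}\le n^{1/10}$.

**Step 5: counting.** Up to isomorphism, $\Gamma$ is determined by the ends and lengths of its segments. This leaves at most $(2\ell+2)^{3(3g+1)}$ types. Each type has at most $n^{|\Gamma|+1-g}$ labelled copies, and each copy lies in $G$ with probability $(c/n)^{|\Gamma|}$.

Only graphs $\Gamma$ with the property in (F3) contribute. In such a graph, two nodes are joined by at most two non-backtracking walks of any given length up to $L$. Indeed, three such walks would lie in a connected graph with at most one cycle. There a walk is determined by its winding number, and at most two winding numbers give the same length.

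Recording the position every $L$ steps now shows that $\Gamma$ carries at most $(4\ell+2)^{2\ell/L+4}=n^{o(1)}$ pairs of walks. The left side of (6) is therefore at most
$$
\vartheta^{\ell-L}\sum_{g\ge0}n^{1-g+o(1)}\big(K_1n^{1/10}(2\ell+2)^3\big)^{3g+1}\le n^{6/5+o(1)}\vartheta^\ell,
$$
which proves (6).

**Step 6: from walks to positivity.** Choose $\ell_0=O(\log n)$ with $\vartheta^{\ell_0}\le n^{-20}$. By (6) and Markov's inequality, on $\mathcal G$ and outside an event of probability $O(n^{-10}\log n)$,
$$
\|\mathbf W_{\ell_0}\|\le\frac1{2n},\qquad \max_{\ell\le\ell_0}\|\mathbf W_\ell\|\le n^6 .
$$
We have $\mathbf W_{\ell+\ell_0}=\mathbf W_\ell\mathbf B_0\mathbf W_{\ell_0}$, where the unweighted non-backtracking matrix $\mathbf B_0$ has norm at most $n$. Let $\mathbf A_\ell$ be the corresponding matrix of walk sums between nodes, with $\mathbf A_0=\mathbf I$. Then $\|\mathbf A_\ell\|\le n\|\mathbf W_\ell\|$ for $\ell\ge1$, and so $\sum_\ell\|\mathbf A_\ell\|\le n^8$.

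For small $t$, we have the standard identity
$$
\mathbf H(ts\rho)\sum_{\ell\ge0}t^\ell\mathbf A_\ell=\mathbf I. \tag{8}
$$
To verify it, fix a target node $v$ and put $\omega=ts\rho$. Let $X_u$ be the sum over walks from $u$ to $v$, and $X_{u\to x}$ the part with first step $u\to x$. Then $X_{u\to x}=\omega_{ux}(X_x-X_{x\to u})$. Solving this together with the reversed equation gives
$$
X_{u\to x}=\frac{\omega_{ux}X_x-\omega_{ux}^2X_u}{1-\omega_{ux}^2}.
$$
Substituting into $X_u=\mathbf 1[u=v]+\sum_xX_{u\to x}$ gives (8).

By analyticity and continuity, (8) holds for all $t\in[0,1]$. Thus $\mathbf H(ts\rho)$ starts at $\mathbf I$ and is never singular, so it stays positive definite. By (8) and Theorem 1, $\gamma_{\min}(\mathbf H_\beta)\ge n^{-8}$.

A union bound gives this inequality on a grid in $I$ of spacing $n^{-9}$. The derivative bound in $\mathcal G$ then extends positivity to all of $I$. Since $I$ does not depend on $\eta$, letting $\eta\to0$ completes the proof. $\square$

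### A.5 Theorem 3: Negativity

Take the envelope $Y$ on a compact neighbourhood of $\beta_1$. Let $\mathbf H^M_\beta$ be the principal submatrix on the nodes $v$ with $\sum_{e\ni v}Y_e\le M$. Its norm is at most $M'=2M+1$, and it is Lipschitz in $\beta$ with a constant depending only on $M$. It thus suffices to find $M$ and $\delta>0$ such that $\gamma_{\min}(\mathbf H^M_{\beta_1})<-\delta$ w.h.p. Suppose that there are none, and work at $\beta_1$.

**Step 1: a bound on the tree.** By (F1), $n^{-1}\mathbf 1^T(M'\mathbf I-\mathbf H^M)^k\mathbf 1$ converges in probability to a constant $a_k$. Our supposition gives $a_k\le(M'+\delta)^k$ for every $\delta>0$. Hence
$$
\sum_{k\ge0}\frac{a_k}{(M'+\tau)^{k+1}}\le\frac1\tau\qquad(\tau>0).
$$
On the tree, a walk from $o$ to $x$ has expected sign $\prod m_i$, the product being over the path from $o$ to $x$. So the left side is a sum of nonnegative terms. Sum out the steps that stay in place and let $M\to\infty$. By monotone convergence,
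$$
\mathbb E\sum_x g_\tau(o,x)\prod_im_i\le\frac1\tau .
$$
Here $g_\tau(o,x)$ is the sum over all walks from $o$ to $x$, with weight $w/(1-w^2)$ for each step and $1/(\mathbf H_{vv}+\tau)$ for each visit to a node $v$.

Let $C^\tau$ be the largest solution on the tree of $C_x=\tau+\sum_{\text{children}}\varphi(C)$, and let $b^\tau$ be the corresponding weights. Restrict the walks to a finite depth and eliminate nodes from the leaves upwards. The pivot is $(1-w_x^2)^{-1}+C_x$ at a node $x\neq o$ with parent weight $w_x$, and $1+C_o$ at the root. Here $C$ follows the same recursion, with boundary value $+\infty$.

All pivots are positive and the unsigned matrix has nonpositive off-diagonal entries, so the walk sum equals its inverse. Letting the depth grow gives $g_\tau(o,x)=(1+C_o^\tau)^{-1}\prod b_i^\tau$. Consequently,
$$
R_j(\tau):=\mathbb E\sum_{|x|=j}\frac{\prod_im_ib_i^\tau}{1+C_o^\tau}\le\frac1\tau\qquad\text{for all }j. \tag{9}
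$$

As $\tau\downarrow0$, $C^\tau$ decreases to the largest solution $C=C^0$, with convergence in $L^2$. With $\Delta=C^\tau-C$, we have $b_i^\tau\ge b_ie^{-\Delta_i}$. We contradict (9) in each of two cases.

**Step 2: the case $\mathbb EC_o>0$.** Jensen's inequality under $\hat{\mathbb P}_j$ gives
$$
\log\frac{R_j(\tau)}{\bar\nu}\ge\sum_{i=1}^j\hat{\mathbb E}_j\Big[\log\frac{m_i}{w_i}-\Delta_i\Big]-\hat{\mathbb E}_j\log(1+C_o^\tau)-\hat{\mathbb E}_j\log C_j .
$$
The last two expectations are bounded above uniformly in $j$, by the density $C_o/\bar\nu$ and by (3) respectively.

Since $m>w$, (3) provides $\eta>0$ such that $\log(m_i/w_i)\ge2\eta$ with $\hat{\mathbb P}_j$-probability at least $1/2$, for all $i\le j$. Also, $\hat{\mathbb E}_j\Delta_i\le K_0\mathbb E[C_o\Delta_o]\le\eta/2$ for small $\tau$. So $R_j(\tau)$ grows exponentially in $j$, contradicting (9).

**Step 3: the case $C=0$ almost surely.** Let $\mathbb E'$ tilt each mark on the path by $mw/\mathbb E[mw]$. The Mecke formula and Jensen's inequality give
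$$
R_j(\tau)\ge(c\,\mathbb E[mw])^j\exp\Big(-\sum_{i=0}^j\mathbb E'C_i^\tau\Big).
$$
Along the path, $C_j^\tau=Z_j$ and $C_i^\tau\le Z_i+w_{i+1}^2C_{i+1}^\tau$, where the $Z_i$ are independent copies of the root value of an ordinary Poisson tree. Hence $\mathbb E'C_i^\tau\le\mathbb EC_o^\tau/(1-\mathbb E'w^2)$, which tends to zero with $\tau$. Since $c\,\mathbb E[mw]>1$, this again contradicts (9). $\square$

### A.6 Corollaries 1 and 2: The Nishimori Temperature

In the Nishimori model, $w_\beta<m$ for $\beta<\beta_N$ and $w_\beta>m$ for $\beta>\beta_N$.

Suppose $c\,\mathbb Em^2>1$. Then $\beta_{SG}<\beta_N$. At $\beta_{SG}$ we have $c\,\mathbb E[mw]>c\,\mathbb Ew^2=1$, so $\beta_F<\beta_{SG}$. Theorem 2(a) applies on $(0,\beta_F)$, Theorem 3 on $(\beta_F,\beta_N)$, and Theorem 2(b) on $(\beta_N,\infty)$.

Suppose $c\,\mathbb Em^2\le1$. Then $\beta_{SG}\ge\beta_N$. For $\beta<\beta_{SG}$, Cauchy–Schwarz gives $c\,\mathbb E[mw]<1$, so Theorem 2(a) applies. For $\beta>\beta_{SG}$, Theorem 2(b) applies.

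Finitely many of the resulting neighbourhoods cover any compact subset of these ranges, which proves Corollary 1. By the law of large numbers and strict monotonicity, $\hat\beta_{SG}\to\beta_{SG}$ in probability. Corollary 2 then follows from Corollary 1 and the continuity of $\gamma_{\min}(\mathbf H_\beta)$ in $\beta$. $\square$

### A.7 Theorem 4: Counterexample to the Moment Formula

Take $y=|\omega|$ and $w_\beta=\beta y$ for $0<\beta<2$, with $\beta_1=1$. Then $m=1$ when $y=1/10$, and $m=0$ when $y=1/2$. At $\beta_1$,
$$
\lambda:=c\,\mathbb Ew^2=c\,\mathbb E[mw]=\frac{20}9,\qquad c\,\mathbb Ew^4\ge\frac12,\qquad c\,\mathbb E\frac{w^2}{1-w^2}<3 .
$$
Let $\nu$ be the law from Lemma 3, and let $Z,Z'\sim\nu$ be independent, so that $\mathbb EZ<3$. Put $X=Z/(1+Z)$, $X'=Z'/(1+Z')$ and $q=\mathbb EX>0$. The Mecke formula gives
$$
q=c\,\mathbb E\frac{\varphi(Z')}{1+Z+\varphi(Z')}=c\,\mathbb E\frac{w^2X'(1-X)}{1-w^2XX'}\ge\lambda q(1-q)+\frac{q^2}2\,\mathbb E[X(1-X)].
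$$
In particular, $\lambda(1-q)\le1$, so $q>1/2$. By Cauchy–Schwarz, $q^2\le\mathbb EZ\cdot\mathbb E[X(1-X)]$, so $\mathbb E[X(1-X)]\ge1/12$. Substituting these bounds gives $\lambda(1-q)\le47/48$.

Only paths on which every $w_i$ equals $1/10$ contribute to $\Phi_j^{(1)}$. On such a path, $1+(1-w_i^2)C_i\ge0.99(1+Z_i)$ for $i<j$. Hence
$$
\Phi_j^{(1)}(\nu,1)\le\lambda\Big(\frac{\lambda(1-q)}{0.99}\Big)^{j-1}\longrightarrow0 .
$$
Also, $\Phi_j^{(2)}(\nu,1)\to0$ by Lemma 2. By Proposition 1, w.h.p. $\mathbf H(\beta\omega)$ is positive definite for all $\beta$ in a fixed neighbourhood of one. By (2), $1/\beta$ is not an eigenvalue of $\mathbf B(\omega)$ for any such $\beta$. $\square$
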